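\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\oF}{\overline{\mathbf{F}}}
\newcommand{\oG}{\overline{\mathbf{G}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hg}{\widehat{\gamma}_{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\begin{document}

\begin{center}
{\Large\textbf{When does a parametric truncation model improve tail-index estimation? A sharp smoothness threshold under covariate-dependent truncation}}\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
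\end{center}

\noindent\textbf{Abstract}\medskip

\noindent A Pareto-type variable is right-truncated by a variable that is independent of it given $d$ covariates. We ask when information on the truncation distribution improves the minimax rate for the marginal tail index. The marginal tail is $cx^{-\alpha}(1+O(x^{-\beta}))$ with $\alpha\leq a$, and the conditional truncation tails are at least of order $y^{-b}$. The conditional laws of the truncated and truncating variables have H\"older smoothness $r\geq0$ and $s>0$ in the covariates. We assume bounds on the covariate densities and overlap at the lower end of the supports. When the truncation distribution is known, the minimax rate is $n^{-\beta/(2\beta+a+b)}$, and a regular parametric model suffices to attain it. When it is unknown, this rate is still attained if $(r+s)/d>\beta/(2\beta+a)$, and every estimator misses it by a power of $n$ if $(r+s)/d<\beta/(2\beta+a)$. The threshold does not depend on the strength $b$ of the truncation. For $r=0$ we find the minimax exponent for all $s$ and $d$; it has three regimes. The same rates hold for extreme quantiles under a normalized logarithmic loss. The estimators are tuned with the parameters of the class.

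\section{\textbf{Introduction}}

\noindent Let $\bX$ and $\bY$ be positive random variables that are independent given a covariate $\bZ\in[0,1]^{d}$. Write $\bF$ for the distribution function of $\bX$, $\oF:=1-\bF$ and $\oG(y|z):=\PP(\bY\geq y\mid\bZ=z)$. The triple is recorded only on the event $\{\bX\leq\bY\}$, whose probability is denoted by $p$. The data are $n$ independent copies $(X_{i},Y_{i},Z_{i})$ of a triple $(X,Y,Z)$ having the conditional law given this event. If $\oG>0$, then for every $\bF$-integrable $\varphi$,
\begin{equation}
\E\left[\frac{\varphi(X)}{\oG(X|Z)}\right]=\frac1p\int\varphi\,d\bF. \label{ipw}
\end{equation}
We suppose that $\oF$ is regularly varying with index $-1/\gamma_{1}$, and we wish to estimate the tail index $\gamma_{1}$.\medskip

\noindent Earlier work on this problem concerns data without covariates, truncated by a Pareto-type variable with tail index $\gamma_{2}$. Gardes and Stupfler (2015) combined two Hill estimators. Worms and Worms (2016) and Benchaira et al.\ (2016) used product-limit integrals, which are asymptotically normal when $\gamma_{1}<\gamma_{2}$. Wang (1989) had shown that a parametric model $\bG_{\theta}$ improves the estimation of $\bF$. This led Mancer, Necir and Benchaira (2021) to the semiparametric estimator
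\begin{equation}
\frac{\sum_{i}\one(X_{i}>t)\log(X_{i}/t)/\oG_{\widehat{\theta}}(X_{i})}{\sum_{i}\one(X_{i}>t)/\oG_{\widehat{\theta}}(X_{i})}, \label{MNB}
\end{equation}
where $t$ is an intermediate order statistic. Their simulations favour it. However, their limiting Gaussian process is the one that Benchaira et al.\ (2016) obtained with no parametric model. It is therefore unclear whether, and when, such a model gives an asymptotic gain in the tail.\medskip

\noindent We answer this question when the truncation depends on covariates. The weights in \eqref{MNB} extend at once to that case, since \eqref{ipw} requires no model for the dependence between $\bX$ and $\bZ$. Let $r$ and $s$ be the smoothness in $z$ of the conditional laws of $\bX$ and $\bY$, and let $\rho_{1}<0$ be the second-order parameter of $\bF$ at the least favourable tail index. Under the assumptions of Section \ref{sec2}, knowledge of $\bG$ improves the minimax rate by a power of $n$ if
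\begin{equation}
\frac{r+s}{d}<\frac{|\rho_{1}|}{1+2|\rho_{1}|}. \label{thr}
\end{equation}
If the reverse strict inequality holds, it does not improve the rate, and there are nonparametric weights that reproduce the estimator with known weights to first order. When $r=0$, so that the dependence between $\bX$ and $\bZ$ is restricted only by density bounds, we also find the exact exponent of the loss. No relation between $\gamma_{1}$ and $\gamma_{2}$ is needed.\medskip

\noindent The threshold comes from two sample sizes. Suppose that $k$ of the $X_{i}$ and $m$ of the $Y_{i}$ exceed $t$. The latter resolve the covariate space down to distances $m^{-1/d}$, and finer structure causes a bias of order $m^{-(r+s)/d}$. This is to be compared with $k^{-1/2}$. At the best level $t$ one has $m\asymp k^{1+1/(2|\rho_{1}|)}$, whatever the strength of the truncation, which gives \eqref{thr}.\medskip

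\noindent For complete data, minimax bounds for the tail index are due to Hall and Welsh (1984) and Drees (2001). Covariate-dependent truncation was studied by Vakulenko-Lagun et al.\ (2022) and Wang et al.\ (2024), for fixed functionals such as a survival probability. Deuber et al.\ (2024) analysed a Hill estimator weighted by estimated propensity scores that are bounded away from zero. Here the selection probability may vanish in the very region that determines the parameter.

The possibility that known selection probabilities remove a curse of dimensionality was shown by Robins and Ritov (1997). For root-$n$ estimation of a mean with missing data, the counterpart of the right side of \eqref{thr} is $1/2$ (Robins et al., 2009, 2017). We borrow several tools from that literature. Lower bounds by bumps with paired random signs come from Birg\'e and Massart (1995) and Robins et al.\ (2009). Bias removal by independent subsamples and undersmoothing follows Robins et al.\ (2017) and Newey and Robins (2018). Our last lower bound uses moment matching, as in Lepski et al.\ (1999) and Wu and Yang (2016). It exploits a rough covariate density, an obstacle studied for other parameters by Aronow and Lopatto (2026) and Hou and Li (2026). A difficulty specific to the tail index is that changing it distorts the density by an amount that grows with $x$. This distortion has to be hidden at all levels at once, also from the truncation values attached to the extreme observations.\medskip

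\noindent All our estimators have one form. Fix $K>1$. For a level $t>1$ and a weight function $w$, put
\[
H(w):=\frac{\sum_{i}\one(t<X_{i}\leq Kt)\,w(X_{i},Z_{i})\log(X_{i}/t)}{\sum_{i}\one(t<X_{i}\leq Kt)\,w(X_{i},Z_{i})},\qquad
\Psi(\gamma):=\gamma-\frac{\log K}{K^{1/\gamma}-1}.
\]
Fractions with a zero denominator are read as zero. The number $\Psi(\gamma)$ is the mean logarithm of a Pareto variable with tail index $\gamma$ conditioned to lie in $(1,K]$, and $\Psi'>0$. We estimate $\gamma_{1}$ by solving $\Psi(\gamma)=H(w)$, a weighted form of the likelihood equation of Aban et al.\ (2006). The choice $K=\infty$, $w=1/\oG_{\widehat\theta}$ would give \eqref{MNB}. A finite $K$ keeps the variance finite under strong truncation.\medskip

\noindent Section \ref{sec2} states the results and Section \ref{sec3} illustrates them. The proofs are in Section \ref{sec4}, and three auxiliary lemmas are proved in the Appendix.

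\section{\textbf{Main results}}\label{sec2}

\noindent For $s>0$, let $\underline{s}$ be the largest integer strictly smaller than $s$. For a function $u$ on $[0,1]^{d}$ and $\ell\geq1$, the H\"older seminorm of $u(\cdot/\ell)$ is
\[
[u]_{s,\ell}:=\sum_{1\leq|j|\leq\underline{s}}\ell^{-|j|}\|\partial^{j}u\|_{\infty}+\ell^{-s}\sum_{|j|=\underline{s}}\ \sup_{z\neq z'}\frac{|\partial^{j}u(z)-\partial^{j}u(z')|}{|z-z'|^{s-\underline{s}}}.
\]
Fix $0<a_{0}<a$, positive numbers $b,\beta,s$, nonnegative numbers $r,\nu$, and $L>1$. Let $\mathcal{P}$ be the class of laws of $(\bX,\bY,\bZ)$ for which $\bX$ and $\bY$ are independent given $\bZ$ and the following hold.

\begin{itemize}
\item $[A1]$ For some $\alpha=1/\gamma_{1}\in[a_{0},a]$ and $c_{F}\in[1/L,L]$,
\[
|\oF(x)-c_{F}x^{-\alpha}|\leq Lx^{-\alpha-\beta},\qquad x\geq1.
\]

\item $[A2]$ We have $\bY\geq1$ and $\PP(\bX\leq1,\bZ\in dz)=\pi(z)\,dz$ with $1/L\leq\pi\leq L$. For $x>1$,
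\[
\PP(\bX\in dx,\bZ\in dz)=v(x,z)\,\pi(z)\,\bF(dx)\,dz,\qquad0\leq v\leq L.
\]
If $r>0$, then also $[v(x,\cdot)]_{r,1}\leq L$.

\item $[A3]$ For $y\geq1$, we have $\oG(y|z)\geq y^{-b}/L$ and $[\log\oG(y|\cdot)]_{s,(1+\log y)^{\nu}}\leq L$.
\end{itemize}

\noindent Condition $[A1]$ is a Hall-type condition on the marginal tail alone. The first part of $[A2]$ is an overlap condition at the lower end of the supports; any known positive number could replace $1$. Since $v(x,z)$ is the density of $\bF(\cdot|z)$ with respect to $\bF$, divided by $\bF(1|z)$, the index $r$ measures the smoothness of the conditional law of $\bX$. No smoothness is asked of $\pi$. The exponent $\nu$ allows the tail index of $\bY$ to vary with $z$, and it affects only logarithmic factors.

By a regular parametric model we mean the following.

\begin{itemize}
\item $[A4]$ The subclass $\mathcal{P}_{\Theta}\subset\mathcal{P}$ consists of laws with $\bG=\bG_{\theta}$, where $\theta$ ranges over a Euclidean set $\Theta$. For a constant $L'$, all $\theta,\theta'\in\Theta$, $y\geq1$ and $z$,
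\[
|\log\oG_{\theta'}(y|z)-\log\oG_{\theta}(y|z)|\leq L'|\theta'-\theta|(1+\log y).
\]
Some $\Theta$-valued estimator satisfies $\E|\widehat{\theta}-\theta|\leq L'n^{-1/2}$ on $\mathcal{P}_{\Theta}$.
\end{itemize}

\noindent Put
\[
\sigma:=\frac{r+s}{d},\qquad\sigma_{0}:=\frac{\beta}{2\beta+a},\qquad\sigma_{1}:=\frac{\beta}{2\beta+a+2b},
\]
\[
\kappa_{0}:=\frac{\beta}{2\beta+a+b},\qquad\kappa_{1}:=\frac{2\beta}{2\beta+a+2b+\beta/\sigma},\qquad
\delta_{n}:=n^{-\kappa_{1}}(\log n)^{\nu s\kappa_{1}/(2\sigma)}.
\]
With $\rho_{1}=-\beta/a$, the number $\sigma_{0}$ is the right side of \eqref{thr}. Note that $2/\kappa_{0}=1/\sigma_{0}+1/\sigma_{1}$ and $2/\kappa_{1}=1/\sigma+1/\sigma_{1}$. Hence $\kappa_{1}<\kappa_{0}$ if and only if $\sigma<\sigma_{0}$, and $\kappa_{1}<\sigma$ if and only if $\sigma>\sigma_{1}$.\medskip

\noindent Let $\hg(w)$ minimize $|\Psi(\gamma)-H(w)|$ over $\gamma\in[1/(2a),2/a_{0}]$, and let $w^{\circ}:=1/\oG$ be the true weights. To build nonparametric weights, call the $n_{0}$ observations with $X_{i}\leq1$ the \emph{reference observations}. By $[A2]$ such units are never lost, so for them $Y$ given $Z$ has law $\bG(\cdot|Z)$.

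Fix an integer $D\geq\max(r,s)$. All polynomials in $z$ below have degree at most $D$. For a cube $Q$, let the vector $\Phi_{Q}$ list a basis of the polynomials that is orthonormal for the uniform probability on $Q$, and set $\Phi_{Q}=0$ outside $Q$. Partition $[0,1]^{d}$ into cubes of side $h$, where $nt^{-b}h^{d}\asymp\log^{4}n$. Let $J:=\lceil\log^{2}n\rceil$. From the reference observations take consecutive batches $I_{0},\dots,I_{J}$, whose sizes are independent Poisson variables with mean $n':=n_{0}/(2J+2)$. For each $x$ and each cube $Q$, put
\[
\Gamma_{j}:=\sum_{i\in I_{j}}\Phi_{Q}(Z_{i})\Phi_{Q}(Z_{i})^{\top}\one(Y_{i}\geq x),\qquad V_{j}:=\sum_{i\in I_{j}}\Phi_{Q}(Z_{i}).
\]
Starting from $U_{0}:=0$, define
\begin{equation}
U_{j}:=U_{j-1}+\frac{V_{j}-\Gamma_{j}U_{j-1}}{2\tr\Gamma_{0}},\qquad\widehat{w}(x,z):=\Phi_{Q}(z)^{\top}U_{J}\quad(z\in Q). \label{sgd}
\end{equation}
If there are too few reference observations to fill the batches, set $\widehat{w}:=0$. These weights do not involve $\nu$ or $L$, and they involve $r$ and $s$ only through the upper bound $D$.

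\begin{theorem}\label{T1}
Let $t=n^{\kappa_{0}/\beta}$.
\begin{enumerate}
\item[(i)] $\sup_{\mathcal{P}}\E|\hg(w^{\circ})-\gamma_{1}|=O(n^{-\kappa_{0}})$.
\item[(ii)] Under $[A4]$, $\sup_{\mathcal{P}_{\Theta}}\E|\hg(1/\oG_{\widehat{\theta}})-\hg(w^{\circ})|=o(n^{-\kappa_{0}})$.
\item[(iii)] If $\sigma>\sigma_{0}$, then $\sup_{\mathcal{P}}\E|\hg(\widehat{w})-\hg(w^{\circ})|=o(n^{-\kappa_{0}})$.
\end{enumerate}
For a fixed law in $\mathcal{P}$ with $\gamma_{1}=1/a$ and $\oG(y|z)\leq Ly^{-b}$, there are numbers $B_{n}=O(n^{-\kappa_{0}})$ and $\Sigma_{n}\asymp n^{-\kappa_{0}}$ such that
\[
(\hg(w^{\circ})-\gamma_{1}-B_{n})/\Sigma_{n}\overset{\mathcal{D}}{\rightarrow}\mathcal{N}(0,1).
\]
Under the conditions of (ii) or (iii), the corresponding estimator has the same limit, with the same $B_{n}$ and $\Sigma_{n}$.
\end{theorem}

\noindent Our main result shows that no method can lower the threshold in (iii). Define
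\[
R_{n}:=\inf_{\widehat{\gamma}}\sup_{\mathcal{P}}\E|\widehat{\gamma}-\gamma_{1}|,
\]
where the infimum is over all estimators, possibly randomized. Let $R_{n}^{\circ}\leq R_{n}$ be the same quantity when the estimator may also depend on the true $\bG$. From now on, $L$ is assumed to exceed a constant depending only on $a_{0},a,b,\beta,r,s,\nu,d$.

\begin{theorem}\label{T2}
For every $r\geq0$ and $s>0$:
\begin{enumerate}
\item[(i)] $R_{n}^{\circ}\asymp n^{-\kappa_{0}}$.
\item[(ii)] If $\sigma>\sigma_{0}$, then $R_{n}\asymp n^{-\kappa_{0}}$.
\item[(iii)] If $\sigma\leq\sigma_{0}$, then $R_{n}\geq c\,\delta_{n}$ for some $c>0$ and all large $n$. In particular, if $\sigma<\sigma_{0}$, then $R_{n}/R_{n}^{\circ}$ grows at least like the positive power $n^{\kappa_{0}-\kappa_{1}}$.
\end{enumerate}
\end{theorem}

\noindent The least favourable laws in (iii) have constant $\pi$, and their truncation tails are $y^{-b}(1+o(1))$ uniformly in $y$ and $z$. The loss thus occurs already in a shrinking neighbourhood of Pareto truncation that is free of covariates. For $r=0$ we can say how large it is.

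\begin{theorem}\label{T3}
Let $r=0$, so that $\sigma=s/d$.
\begin{enumerate}
\item[(i)] If $\sigma_{1}<\sigma\leq\sigma_{0}$, then $R_{n}\asymp\delta_{n}$.
\item[(ii)] If $\sigma\leq\sigma_{1}$, then $n^{-\sigma}e^{-C\sqrt{\log n}}\leq R_{n}\leq n^{-\sigma}(\log n)^{C}$ for some $C$ and all large $n$.
\end{enumerate}
Consequently $R_{n}=n^{-\kappa+o(1)}$ for all $s$ and $d$, where
\[
\kappa=\min\left\{\frac{\beta}{2\beta+a+b},\ \frac{2\beta}{2\beta+a+2b+\beta d/s},\ \frac{s}{d}\right\}.
\]
\end{theorem}

\begin{corollary}\label{C1}
Let $0<\tau_{n}\leq1/n$ and $q:=\bF^{\leftarrow}(1-\tau_{n})$. Theorems \ref{T2} and \ref{T3} remain true for the estimation of $q$ under the loss
\[
\min\left\{1,\ |\log(\widehat{q}/q)|/\log(1/\tau_{n})\right\}.
\]
\end{corollary}

\section{\textbf{Examples}}\label{sec3}

\noindent Let $\oG(y|z)=y^{-1/\gamma_{2}(z)}$ for $y\geq1$, where $1/\gamma_{2}$ is $s$-H\"older and bounded by $b$. Then $[A3]$ holds with $\nu=\max(1,1/s)$. The submodel $1/\gamma_{2}(z)=\exp(\theta_{0}+\theta_{1}^{\top}z)$, with $\Theta$ compact and convex, satisfies $[A4]$. Indeed, for a reference observation, $\log\log Y+\theta_{0}+\theta_{1}^{\top}Z$ is the logarithm of a standard exponential variable independent of $Z$. One may therefore estimate $\theta$ by least squares and project on $\Theta$.\medskip

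\noindent For a numerical case, take $a=b=\beta=1$, $r=0$ and Lipschitz dependence, $s=1$. The semiparametric estimator has rate $n^{-1/4}$ in every dimension. Without a parametric model, the minimax exponent is $1/4$ for $d\leq3$, $2/9$ for $d=4$, and $1/d$ for $d\geq5$.

\section{\textbf{Proofs of the theorems}}\label{sec4}

\noindent Throughout, $n$ is large, and $c,C$ denote positive constants that depend neither on $n$ nor on the law in $\mathcal{P}$. We write $g(x,z):=\oG(x|z)$ and
\[
k:=nt^{-a-b},\qquad m:=nt^{-b},\qquad\ell:=(\log n)^{\nu}.
\]
The estimators use $t=n^{\kappa_{0}/\beta}$ or, when $\sigma\leq\sigma_{0}$, the level $t=\delta_{n}^{-1/\beta}\leq n^{\kappa_{0}/\beta}$. In both cases $\log t\asymp\log n$ and $k\geq t^{2\beta}$. For the second level, the definition of $\delta_{n}$ gives
\begin{equation}
kmh_{\ast}^{d}\delta_{n}^{2}=1\quad\text{and}\quad k\delta_{n}^{2}\geq1,\qquad\text{where }h_{\ast}\text{ solves }\ell^{s}h_{\ast}^{r+s}=\delta_{n}. \label{bal}
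\end{equation}

\subsection{Preliminaries}\label{prel}

Let $1<x\leq Kt$, let $Q$ be a cube of side $h\leq1/\ell$, and put $g_{Q}:=\inf_{Q}g(x,\cdot)$. By $[A3]$, after dilation of $Q$ by $\ell$, the function $\log(g/g_{Q})$ has bounded $s$-H\"older norm. So do $g/g_{Q}$ and $g_{Q}/g$. Taylor's formula then shows that, uniformly on $Q$,
\begin{equation}
\begin{gathered}
ct^{-b}\leq g_{Q}\leq g\leq Cg_{Q},\qquad v(x,\cdot)\text{ is within }Ch^{r}\text{ of a polynomial},\\
g/g_{Q}\text{ and }g_{Q}/g\text{ are within }C(\ell h)^{s}\text{ of polynomials}.
\end{gathered}\label{tay}
\end{equation}

Let $\mathcal{F}$ be the $\sigma$-field generated by the set of reference indices and all the other observations. Given $\mathcal{F}$, the reference pairs $(Y_{i},Z_{i})$ are independent, $Z_{i}$ has density $\pi_{0}:=\pi/\bF(1)\asymp1$, and $Y_{i}$ has conditional law $\bG(\cdot|Z_{i})$. Also $p\geq\bF(1)\geq1/L$, and $n_{0}\geq n/(2L)$ outside an event of probability at most $e^{-cn}$.

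Call $\varphi$ \emph{admissible} if it vanishes outside $(1,Kt]$, $|\varphi|\leq t^{a}$ and $\int|\varphi|\,d\bF\leq1$. Put
\[
S(\varphi,w):=\frac1n\sum_{i}\varphi(X_{i})w(X_{i},Z_{i}),\qquad
\Delta(w):=\sup_{\varphi}\E\min\{1,|S(\varphi,w)-S(\varphi,w^{\circ})|\},
\]
with the supremum over admissible $\varphi$. Events of probability $O(1/n)$ contribute $O(1/n)$ to $\Delta(w)$ and will be discarded.

For a partition into cubes of side $h$, let $W_{Q}:=n^{-1}\sum_{i:Z_{i}\in Q}|\varphi(X_{i})|/g(X_{i},Z_{i})$. By $[A2]$, $\E W_{Q}\leq Ch^{d}$. Each summand of $W_{Q}$ is at most $C/k$, so $\Var W_{Q}\leq Ch^{d}/k$. In the same way, $\Var S(\varphi,w^{\circ})\leq C/k$.

Now suppose that, given a $\sigma$-field containing $\mathcal{F}$, some variables $\varepsilon_{i}$ are centred with variances at most a constant $e^{2}_{n}$, and the groups $\{\varepsilon_{i}:Z_{i}\in Q\}$ are independent. Minkowski's inequality within each cube gives
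\begin{equation}
\E\left(\frac1n\sum_{i}\frac{\varphi(X_{i})\,\varepsilon_{i}}{g(X_{i},Z_{i})}\right)^{2}\leq e_{n}^{2}\sum_{Q}\E W_{Q}^{2}\leq Ce_{n}^{2}\left(h^{d}+\frac1k\right). \label{cells}
\end{equation}
If the assumptions hold only on an event of that $\sigma$-field, so does the bound.

Next, let $\varphi_{0}:=t^{\alpha}\one_{(t,Kt]}$ and $\varphi_{1}(x):=\varphi_{0}(x)\{\log(x/t)-\Psi(\gamma_{1})\}$. Both are bounded multiples of admissible functions. When $S(\varphi_{0},w)\neq0$, we have $H(w)-\Psi(\gamma_{1})=S(\varphi_{1},w)/S(\varphi_{0},w)$. By \eqref{ipw}, $[A1]$ and an integration by parts,
\begin{equation}
\E S(\varphi_{0},w^{\circ})=\mu+O(t^{-\beta}),\qquad\E S(\varphi_{1},w^{\circ})=O(t^{-\beta}), \label{means}
\end{equation}
where $\mu:=c_{F}(1-K^{-\alpha})/p\asymp1$. By Chebyshev's inequality, $S(\varphi_{0},w^{\circ})\geq\mu/2$ outside an event of probability $O(1/k)$. The estimator is a bounded Lipschitz function of $H(w)$, and $0\leq H(w^{\circ})\leq\log K$. Outside that event we thus have $|\hg(w^{\circ})-\gamma_{1}|\leq C|S(\varphi_{1},w^{\circ})|$ and
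\[
|\hg(w)-\hg(w^{\circ})|\leq C\sum_{j=0}^{1}\min\{1,|S(\varphi_{j},w)-S(\varphi_{j},w^{\circ})|\}.
\]
Therefore
\begin{equation}
\E|\hg(w^{\circ})-\gamma_{1}|\leq Ct^{-\beta},\qquad\E|\hg(w)-\hg(w^{\circ})|\leq C\{\Delta(w)+1/k\}. \label{red}
\end{equation}

\subsection{Proof of Theorem \ref{T1}}

Here $k^{-1/2}=t^{-\beta}=n^{-\kappa_{0}}$, so (i) follows from \eqref{red}.

For (ii), let $e_{\theta}:=L'|\widehat{\theta}-\theta|(1+\log Kt)$. On $(t,Kt]$ the logarithms of the two weight functions differ by at most $e_{\theta}$. The two estimators then differ by at most $Ce_{\theta}$, whose mean is $O(n^{-1/2}\log n)$. This suffices, because $\kappa_{0}<1/2$.

We turn to (iii). Extend the reference observations to an infinite sequence of independent copies. This alters the estimator with probability $O(1/n)$. Given $\mathcal{F}$, the batches are now independent Poisson processes, so their restrictions to different cubes are independent.

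Fix $x\in(1,Kt]$ and $Q$, and condition on $\mathcal{F}$. Let $\Gamma$ and $V$ be the means of $\Gamma_{j}$ and $V_{j}$, and put $\mu_{Q}:=n'h^{d}g_{Q}\geq c\log^{2}n$. Since $|\Phi_{Q}|\leq C$, \eqref{tay} shows that all eigenvalues of $\Gamma$ are of order $\mu_{Q}$, and that
\begin{equation}
|V|\leq C\mu_{Q}/g_{Q},\qquad\E|V_{j}-V|^{2}\leq C\mu_{Q}/g_{Q},\qquad\E\|\Gamma_{j}-\Gamma\|^{2}\leq C\mu_{Q}. \label{mom}
\end{equation}
Set $U^{\ast}:=\Gamma^{-1}V$ and $w^{\ast}(x,z):=\Phi_{Q}(z)^{\top}U^{\ast}$ on $Q$. These are not random, because $n'$ cancels, and $|U^{\ast}|\leq C/g_{Q}$.\medskip

\noindent\emph{From $w^{\circ}$ to $w^{\ast}$.} The equation $\Gamma U^{\ast}=V$ reads
\begin{equation}
\int_{Q}\Phi_{Q}\,(gw^{\ast}-1)\,\pi\,dz=0. \label{orth}
\end{equation}
For any polynomial $P$ we have $w^{\ast}-P=\Phi_{Q}^{\top}\Gamma^{-1}n'\int_{Q}\Phi_{Q}(1/g-P)g\pi_{0}\,dz$, which is bounded by $C\sup_{Q}|1/g-P|$. Hence $|gw^{\ast}-1|\leq C(\ell h)^{s}$ by \eqref{tay}. By \eqref{orth} we may subtract a polynomial from $v$ in the next integral, so
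\[
\left|\int_{Q}v\,(gw^{\ast}-1)\,\pi\,dz\right|\leq Ch^{d}h^{r}(\ell h)^{s}.
\]
Thus $S(\varphi,w^{\ast})-S(\varphi,w^{\circ})$ has mean $O(\ell^{s}h^{r+s})$ and variance $O((\ell h)^{2s}/k)$ for admissible $\varphi$.\medskip

\noindent\emph{From $w^{\ast}$ to $\widehat{w}$.} By Bernstein's inequality for Poisson sums, $\tr\Gamma_{0}/\tr\Gamma\in[1/2,2]$ with probability at least $1-2e^{-c\log^{2}n}$. We may therefore assume this for each of the at most $n$ pairs $(x,Q)$ that occur in $S(\varphi,\widehat{w})$. Condition also on the batch $I_{0}$. The symmetric matrix $A:=\mathrm{Id}-\Gamma/(2\tr\Gamma_{0})$ has spectrum in $[0,1-c]$. By \eqref{sgd}, $E_{j}:=U_{j}-U^{\ast}$ satisfies
\[
E_{j}=AE_{j-1}+\frac{(V_{j}-V)-(\Gamma_{j}-\Gamma)U_{j-1}}{2\tr\Gamma_{0}}.
\]
Given the earlier batches, the last term is centred. By \eqref{mom}, its second moment is at most $C\mu_{Q}^{-1}(g_{Q}^{-2}+|E_{j-1}|^{2})$. As $\mu_{Q}\to\infty$, we obtain
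\[
\E E_{J}=-A^{J}U^{\ast},\qquad\E|E_{j}|^{2}\leq(1-c)\,\E|E_{j-1}|^{2}+C\mu_{Q}^{-1}g_{Q}^{-2}.
\]
Since $(1-c)^{J}\leq1/n$, the variable $g(\widehat{w}-w^{\ast})$ has conditional mean $O(1/n)$ and conditional variance $O(\log^{-2}n)$. Apply \eqref{cells} to its centred version, noting that $h^{d}\asymp\log^{4}n/m=o(1/k)$. Together with the previous step, this gives
\[
\Delta(\widehat{w})\leq m^{-\sigma}(\log n)^{C}+Ck^{-1/2}/\log n.
\]
Finally $m=t^{2\beta+a}$, so $m^{-\sigma}=n^{-\kappa_{0}\sigma/\sigma_{0}}$. Assertion (iii) now follows from \eqref{red}.\medskip

\noindent For the last assertion, \eqref{means} and the delta method give
\[
\hg(w^{\circ})-\gamma_{1}=\frac{S(\varphi_{1},w^{\circ})}{\mu\Psi'(\gamma_{1})}+o_{\PP}(k^{-1/2}).
\]
Under the extra assumptions, $g\asymp t^{-b}$ on $(t,Kt]$ and $\int\varphi_{1}^{2}\,d\bF\asymp t^{a}$. So $S(\varphi_{1},w^{\circ})$ has mean $O(k^{-1/2})$ and variance of exact order $1/k$. Its summands are $O(1/k)$, and Lindeberg's theorem applies. \qed

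\subsection{Proof of Theorem \ref{T2}}\label{low}

The upper bounds follow from Theorem \ref{T1}. Since $R_{n}\geq R_{n}^{\circ}$, it remains to prove the lower bounds in (i) and (iii).

We write $d_{\mathrm{TV}}$ for the total variation distance and $d_{\mathrm{H}}^{2}(P,P'):=\int(\sqrt{dP}-\sqrt{dP'})^{2}$. Recall that $d_{\mathrm{TV}}\leq d_{\mathrm{H}}$, and that $d_{\mathrm{TV}}$ and $d_{\mathrm{H}}^{2}$ are subadditive over products. Also, $d_{\mathrm{H}}^{2}$ between two Poisson laws is at most $d_{\mathrm{H}}^{2}$ between their intensities.\medskip

\noindent\emph{Step 1: two marginals.} Let $t\geq2$ and $0<\delta\leq t^{-\beta}$, with $\delta\log n\to0$. Put
\[
f_{+}(x):=\one(0<x\leq1)+x^{-a-1}\one(x>1),\qquad f_{-}(x):=f_{+}(x)\max(1,x/t)^{\delta}.
\]
Their masses lie in $[1,C]$. For $x>1$ we have $f_{-}(x)=t^{-\delta}x^{-(a-\delta)-1}\max(1,t/x)^{\delta}$. Moreover $\delta\log t\leq C$ and, for $1<x\leq t$,
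\[
(t/x)^{\delta}-1\leq Ct^{-\beta}\log(t/x)\leq Cx^{-\beta}.
\]
After normalization, both densities therefore satisfy $[A1]$, with tail indices $\gamma_{+}=1/a$ and $\gamma_{-}=1/(a-\delta)$. We write
\[
f_{\pm}=f_{0}(1\mp\eta),\qquad f_{0}:=\tfrac12(f_{+}+f_{-}),\qquad0\leq\eta(x)\leq\tfrac{\delta}{2}\log^{+}(x/t).
\]

Under each sign we shall put a prior on pairs $(f,\bG)$, where $f(x,z)\geq0$ and $\int f(x,z)\,dz=f_{\pm}(x)$. The normalized $f$ is the density of $(\bX,\bZ)$, and the resulting law will belong to $\mathcal{P}$. Let $\mathbb{P}_{\pm}$ be the mixture, under this prior, of the Poisson laws with intensity
\begin{equation}
2n\,f(x,z)\,\one(x\leq y)\,dx\,\bG(dy|z)\,dz. \label{int}
\end{equation}
The mass of \eqref{int} is at least $2n$, so there are at least $n$ points with probability tending to one. Given their number, the points are independent copies of $(X,Y,Z)$. Apply any estimator to $n$ of them chosen at random, and integrate $|\widehat{\gamma}-\gamma_{+}|+|\widehat{\gamma}-\gamma_{-}|\geq c\delta$ against $\min(\mathbb{P}_{+},\mathbb{P}_{-})$. This yields
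\begin{equation}
R_{n}\geq c\,\delta\,\{1-d_{\mathrm{TV}}(\mathbb{P}_{+},\mathbb{P}_{-})-o(1)\}. \label{lecam}
\end{equation}
If both priors use one fixed $\bG$, the same bound holds for $R_{n}^{\circ}$.

To prove (i), take $f(x,z)=f_{\pm}(x)$, $\oG(y|z)=y^{-b}$, $t=n^{\kappa_{0}/\beta}$ and $\delta=c_{0}t^{-\beta}$. Then
\[
d_{\mathrm{H}}^{2}(\mathbb{P}_{+},\mathbb{P}_{-})\leq2n\int_{t}^{\infty}\{(x/t)^{\delta/2}-1\}^{2}x^{-a-b-1}dx\leq Ck\delta^{2}=Cc_{0}^{2},
\]
and it suffices to choose $c_{0}$ small.\medskip

\noindent\emph{Step 2: the priors for (iii).} Take $t=\delta_{n}^{-1/\beta}$ and $\delta=c_{0}\delta_{n}$, with $c_{0}$ small. Put $T:=n^{2/b}>t$.

Fix a smooth function $\omega$ with compact support in $(0,1)^{d}$, odd under $z_{1}\mapsto1-z_{1}$, with $|\omega|\leq1$ and $I:=\int\omega^{2}>0$. Let $\omega_{Q}$ be its copy on a cube $Q$. Fix a smooth $\psi$ with values in $[0,1]$ that equals $0$ on $(0,1/2]$ and $1$ on $[1,\infty)$. The function $\chi(y):=\psi(y)-y\psi'(y)/b$ is bounded and agrees with $\psi$ on these two intervals.

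We assign a separate part of the covariate space to each range of $x$. Let $t_{j}:=te^{j-1}$, for the $O(\log n)$ integers $j\geq1$ with $t_{j}<T$. Choose disjoint slabs of $[0,1]^{d}$ of widths $1/(2j^{2})$. In slab $j$ place disjoint cubes of side $h_{j}:=j^{3/(r+s)}h_{\ast}$ and total volume $\mathrm{vol}_{j}\geq1/(4j^{2})$. This is possible because $h_{\ast}\leq n^{-c}$. Put
\[
\epsilon_{j}:=(\ell h_{j})^{s},\qquad u_{j}(x):=\frac{\eta(x)\,\one(t_{j}<x\leq t_{j+1})}{I\,\mathrm{vol}_{j}\,\epsilon_{j}},
\]
where $t_{j+1}=et_{j}$. Then $\max_{j}\epsilon_{j}\to0$. Since $\eta\leq j\delta/2$ on $(t_{j},t_{j+1}]$,
\begin{equation}
0\leq u_{j}\leq(2c_{0}/I)\,h_{j}^{r}\leq1/8. \label{u}
\end{equation}

Give the cubes independent uniform signs $\lambda_{Q}$. For $z$ in a cube $Q$ of slab $j$, $y\geq1$ and $x\leq T$, define
\begin{align*}
\oG(y|z)&:=y^{-b}\{1+\lambda_{Q}\epsilon_{j}\omega_{Q}(z)\psi(y/t_{j})\},\\
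f(x,z)&:=f_{0}(x)\{1\pm\lambda_{Q}u_{j}(x)\omega_{Q}(z)\}\{1\mp\epsilon_{j}u_{j}(x)\omega_{Q}^{2}(z)\}.
\end{align*}
Outside the cubes, put $\oG:=y^{-b}$, and $f:=f_{0}(x)$ for $x\leq T$. For $x>T$, put $f:=f_{\pm}(x)$ for all $z$.

On $Q$, the function $\oG$ has the positive density $by^{-b-1}\{1+\lambda_{Q}\epsilon_{j}\omega_{Q}\chi(y/t_{j})\}$. Odd powers of $\omega$ integrate to zero. Hence, for $t_{j}<x\leq\min(t_{j+1},T)$ and every choice of signs,
\[
\int f(x,z)\,dz=f_{0}(x)\{1\mp I\,\mathrm{vol}_{j}\,\epsilon_{j}u_{j}(x)\}=f_{\pm}(x).
\]
The same identity is clear for the other $x$, so $[A1]$ holds.

The function $\pi$ is constant. By \eqref{u}, $v(x,\cdot)$ is a bounded constant plus disjoint smooth bumps of width $h_{j}$ and height $O(h_{j}^{r})$. This gives $[A2]$. Likewise, $\log\oG(y|\cdot)$ is a constant plus disjoint smooth bumps of width $h_{j}$ and height $O((\ell h_{j})^{s})$. They are present only for $y\geq t/2$, where $(1+\log y)^{\nu}\geq c\ell$. This gives $[A3]$.\medskip

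\noindent\emph{Step 3: the distance between the mixtures.} The expected number of points with $x>T$ is at most $CnT^{-b}\to0$, so we may restrict to $x\leq T$.

Consider a cube $Q$ of slab $j$ and drop the indices. If $x\leq y$ and $u(x)\neq0$, then $\chi(y/t_{j})=1$. Thus $u\chi=u$ on the observable region. Multiplying out, we find that the intensity \eqref{int} is $(1+\lambda\zeta_{\pm})\Lambda$, where
\[
d\Lambda:=2nf_{0}(x)\,by^{-b-1}(1-\epsilon^{2}u^{2}\omega^{4})\one(x\leq y)\,dx\,dy\,dz,\qquad
\zeta_{\pm}:=\frac{\omega\,(\epsilon\chi\pm u)}{1\pm\epsilon u\omega^{2}}.
\]
The measure $\Lambda$ is the same under both hypotheses. We have $|\zeta_{\pm}|\leq1/2$, and $\int\zeta_{\pm}\,d\Lambda=0$ by oddness. The functions $\zeta_{\pm}$ vanish for $y<t_{j}/2$, so we restrict $\Lambda$ to $y\geq t_{j}/2$. By \eqref{bal}, its mass is then at most
\[
Cnt_{j}^{-b}h_{j}^{d}\leq Cmh_{\ast}^{d}\leq C.
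\]
Furthermore,
\[
\zeta_{+}+\zeta_{-}=\frac{2\epsilon\omega(\chi-u^{2}\omega^{2})}{1-\epsilon^{2}u^{2}\omega^{4}},\qquad
\zeta_{+}-\zeta_{-}=\frac{2u\omega(1-\epsilon^{2}\omega^{2})}{1-\epsilon^{2}u^{2}\omega^{4}}.
\]
As $f_{0}\leq Cf_{+}$ on $(0,T]$, \eqref{u} shows that the norms in $L^{2}(\Lambda)$ satisfy
\[
\|\zeta_{+}+\zeta_{-}\|^{2}\leq Cnt_{j}^{-b}h_{j}^{d}\epsilon_{j}^{2},\qquad
\|\zeta_{+}-\zeta_{-}\|^{2}\leq Cc_{0}^{2}\,nt_{j}^{-a-b}h_{j}^{d+2r}.
\]
Under each mixture, these parts of the process are independent from cube to cube. The rest of the process is independent of them and has the same law under both hypotheses. Slab $j$ contains at most $h_{j}^{-d}$ cubes, and $\epsilon_{j}h_{j}^{r}=j^{3}\delta_{n}$. By Lemma \ref{L2} and \eqref{bal}, the squared Hellinger distance is at most
\[
Cc_{0}^{2}\,kmh_{\ast}^{d}\delta_{n}^{2}\sum_{j\geq1}j^{6+3/\sigma}e^{-(a+2b)(j-1)}\leq Cc_{0}^{2}.
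\]
For small $c_{0}$, \eqref{lecam} gives (iii). \qed

\subsection{Proof of Theorem \ref{T3}}\label{pT3}

We prove, for $r=0$ and $\sigma\leq\sigma_{0}$, that
\begin{equation}
n^{-\sigma}e^{-C\sqrt{\log n}}\leq R_{n}\leq C\delta_{n}+n^{-\sigma}(\log n)^{C}. \label{two}
\end{equation}
Since $\kappa_{1}<\sigma$ exactly when $\sigma>\sigma_{1}$, the theorem follows from \eqref{two} and Theorem \ref{T2}.\medskip

\noindent\emph{Upper bound.} Take $t=\delta_{n}^{-1/\beta}$ and split the reference observations into two halves. For $j=1,2$, let $\widehat{g}_{j}(x,\cdot)$ be the least squares fit to $\one(Y_{i}\geq x)$, on half $j$, by piecewise polynomials on cubes of side $h_{j}$. Here
\[
(\ell h_{1})^{2s}\asymp\delta_{n},\qquad h_{2}\asymp\max\{h_{\ast},(n^{-1}\log^{2}n)^{1/d}\}.
\]
The second fit has small bias but may be too noisy to invert. We use it in one Newton step for the reciprocal:
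\[
\widetilde{w}:=2/\widehat{g}_{1}-\widehat{g}_{2}/\widehat{g}_{1}^{\,2}.
\]
With $e_{j}:=\widehat{g}_{j}/g-1$, we have the identity
\begin{equation}
g\widetilde{w}-1=-\frac{e_{1}^{2}+e_{2}}{(1+e_{1})^{2}}\qquad(\widehat g_1\neq0). \label{newton}
\end{equation}
By \eqref{bal}, $m^{2}=t^{a}km=t^{a}\ell^{d}\delta_{n}^{-2-1/\sigma}$. Hence
\[
(mh_{1}^{d})^{-1}\asymp\delta_{n}(\ell^{d}/t^{a})^{1/2}\leq\delta_{n}.
\]
Apply Lemma \ref{L1} to both fits, and discard the exceptional events for their covariates. At each point $(X_{i},Z_{i})$ with $1<X_{i}\leq Kt$, the conditional mean of $e_{1}^{2}$ is $O(\delta_{n})$. By a union bound we may also assume $|e_{1}|\leq1/2$ at all these points.

Condition on $\mathcal{F}$, on the first half, and on the covariates of the second half. Then $e_{2}(X_{i},Z_{i})$ is the sum of a bias $O((\ell h_{2})^{s})$ and a centred variable of variance $O(1/(mh_{2}^{d}))$. The centred variables from different cubes are independent. Insert \eqref{newton} in $S(\varphi,\widetilde{w})-S(\varphi,w^{\circ})$. Use $\sum_{Q}\E W_{Q}\leq C$ for $e_{1}^{2}$ and for the bias, and \eqref{cells} for the centred part. We get
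\begin{align*}
\Delta(\widetilde{w})&\leq C\{\delta_{n}+(\ell h_{2})^{s}+m^{-1/2}+(kmh_{2}^{d})^{-1/2}\}\\
&\leq C\delta_{n}+n^{-\sigma}(\log n)^{C},
\end{align*}
where the second line uses \eqref{bal}. By \eqref{red}, $\hg(\widetilde{w})$ attains the upper bound in \eqref{two}.\medskip

\noindent\emph{Lower bound.} We keep $\omega,\psi,I,T$ from Section \ref{low} and use Step 1 with $t=2$. Partition $[0,1]^{d}$ into $M\asymp ne^{\sqrt{\log n}}$ equal cubes, and let $J:=\lceil2\sqrt{\log n}\rceil$. Attach to the cubes independent copies $(\xi_{Q},\varsigma_{Q})$ of the pair in Lemma \ref{L3}, and independent uniform signs $\lambda_{Q}$. With $\varrho:=\E\varsigma$, put
\[
\epsilon:=M^{-\sigma},\qquad\delta:=\frac{\varrho\epsilon I}{\log T}\geq n^{-\sigma}e^{-C\sqrt{\log n}},\qquad u(x):=\frac{\eta(x)}{\varrho\epsilon I}.
\]
Then $0\leq u\leq1/2$ on $(0,T]$. For $z\in Q$, define $\oG(y|z):=y^{-b}\{1+\lambda_{Q}\epsilon\omega_{Q}(z)\psi(y/2)\}$ and
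\[
\widetilde{f}(x,z):=
\begin{cases}
\xi_{Q}f_{0}(x), & x\leq2,\\
f_{0}(x)\{1\pm\varsigma_{Q}\lambda_{Q}u(x)\omega_{Q}(z)\}\{1-\lambda_{Q}\epsilon\omega_{Q}(z)\}, & 2<x\leq T,\\
f_{\pm}(x), & x>T.
\end{cases}
\]

We first correct the marginal. Let $\overline{\xi}$ and $\overline{\varsigma}$ be the averages over the cubes. On the three ranges of $x$, the ratio $N(x):=\int\widetilde{f}(x,z)\,dz/f_{\pm}(x)$ equals respectively
\[
\overline{\xi},\qquad\frac{1\mp\overline{\varsigma}\,\epsilon Iu(x)}{1\mp\varrho\,\epsilon Iu(x)},\qquad1.
\]
Thus $1/2\leq N\leq2$ always, and $\E\sup_{x}(N-1)^{2}\leq C/M$. The function $f:=\widetilde{f}/N$ has marginal exactly $f_{\pm}$, and $f/f_{\pm}\asymp1$. The bumps of $\oG$ have width $M^{-1/d}$ and relative height at most $M^{-s/d}$. So $[A1]$--$[A3]$ hold with $r=0$.

Replacing $f$ by $\widetilde{f}$ in \eqref{int} moves each mixture by at most $C(n/M)^{1/2}\to0$ in total variation. It is therefore enough to compare the mixtures built from $\widetilde{f}$, which are products over the cubes. As before, we ignore $x>T$.

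Fix a cube. Given its parameters, the points with $x\leq2$ have a Poisson law $\mathbb{A}_{\xi,\lambda}$ with intensity $\xi\Lambda_{\lambda}$. The mass $\theta_{\ast}\leq Cn/M$ of $\Lambda_{\lambda}$ does not depend on $\lambda$, because $\int\omega=0$. The points with $x>2$ are independent of these, and have intensity
\[
2nf_{0}(x)\,by^{-b-1}(1\pm\varsigma\lambda u\omega)(1-\epsilon^{2}\omega^{2})\one(x\leq y).
\]
Call their law $\mathbb{B}_{\pm\varsigma\lambda}$. The difference between the two mixtures on this cube is the signed measure
\[
\E[\varsigma\lambda\,\mathbb{A}_{\xi,\lambda}]\otimes(\mathbb{B}_{1}-\mathbb{B}_{-1}).
\]
The first factor gives no mass to the empty configuration, since $\E\lambda=0$. Given their number, the points of $\mathbb{A}_{\xi,\lambda}$ have a law that is free of $\xi$. The variation norm of the first factor is therefore at most
\[
\sum_{j\geq1}\left|\E\left[\varsigma\,e^{-\xi\theta_{\ast}}\frac{(\xi\theta_{\ast})^{j}}{j!}\right]\right|\leq\sum_{i>J}\frac{(4\theta_{\ast})^{i}}{i!}\leq(Ce^{-\sqrt{\log n}})^{J+1}.
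\]
Here we expanded the exponential and used $\xi\leq2$ and $\E[\varsigma\xi^{i}]=0$ for $1\leq i\leq J$. Summing over the $M$ cubes bounds the total variation distance by $nC^{J+2}e^{-2\log n}\to0$. Now \eqref{lecam} gives the lower bound in \eqref{two}. \qed

\subsection{Proof of Corollary \ref{C1}}

All three lower bounds use the marginals of Step 1, with $t^{a}\leq n^{a/(2\beta+a+b)}$. Their quantiles $q_{\pm}$ thus exceed $t$, and
\[
\log(q_{\pm}/t)=\gamma_{\pm}\log(\oF_{\pm}(t)/\tau_{n}).
\]
We have $\oF_{-}(t)/\oF_{+}(t)=1+O(\delta)$ and $\log(\oF_{+}(t)/\tau_{n})\geq c\log(1/\tau_{n})$. So the two quantiles are at distance at least $c\delta$ for the stated loss, which is a metric. The proof of \eqref{lecam} applies unchanged.

For the upper bounds, let $w$ be the relevant one of $w^{\circ},\widehat{w},\widetilde{w}$, with its level $t$. Following Weissman (1978), put $\widehat{q}:=t(\widehat{A}/\tau_{n})^{\hg(w)}$, where
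\[
\widehat{B}:=\frac{S(\one_{(t,Kt]},w)}{1-K^{-1/\hg(w)}},\qquad\widehat{A}:=\frac{\widehat{B}}{n_{0}/n+S(\one_{(1,t]},w)+\widehat{B}}.
\]
If $\widehat{A}\leq0$, put $\widehat{q}:=t$. Let
\begin{multline*}
\mathcal{E}:=t^{-\beta}+|\hg(w)-\gamma_{1}|+|S(\varphi_{0},w)-\mu|\\
+\left|\frac{n_{0}}{n}-\frac{\bF(1)}{p}\right|+\left|S(\one_{(1,t]},w)-\frac{\bF(t)-\bF(1)}{p}\right|.
\end{multline*}
Since $\one_{(1,t]}$ is admissible, Section \ref{prel} gives $\E\min(1,\mathcal{E})\leq C\{t^{-\beta}+\Delta(w)\}$. When $\mathcal{E}$ is below a small constant, $[A1]$ yields $\widehat{A}=c_{F}t^{-\alpha}(1+O(\mathcal{E}))$. It also yields $\log q=\gamma_{1}\log(c_{F}/\tau_{n})+O(n^{-\beta/a})$, and $n^{-\beta/a}\leq t^{-\beta}$. Hence
\[
\log(\widehat{q}/q)=(\hg(w)-\gamma_{1})\log(c_{F}t^{-\alpha}/\tau_{n})+O(\mathcal{E}).
\]
The loss is therefore at most $C\min(1,\mathcal{E})$ in all cases, and the bounds already proved for $\Delta(w)$ finish the proof. \qed

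\section{\textbf{Conclusion}}

\noindent Under $[A1]$--$[A3]$, the asymptotic value of a parametric truncation model is decided by comparing $(r+s)/d$ with $\beta/(2\beta+a)$. Above this threshold, nonparametric weights do as well as the true ones. Below it, a semiparametric estimator of the kind proposed by Mancer et al.\ (2021) attains a rate that no estimator can guarantee over the H\"older class. For $r>0$ we have not determined the exact rate at or below the threshold. We have not treated data-driven choices of $t$, or models that impose second-order conditions on every conditional tail of $\bX$.

\section{\textbf{Appendix}}

\begin{lemma}\label{L1}
Let $\widehat{g}(x,\cdot)$ be the piecewise polynomial least squares fit to $\one(Y_{i}\geq x)$ on cubes of side $h$, based on at least $cn$ reference observations. Assume $nh^{d}\geq c\log^{2}n$ and $\ell h\to0$. Outside an event of probability $O(1/n)$ that depends only on their covariates, the following hold conditionally on those covariates, for all $1<x\leq Kt$ and all $z$:
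\[
|\E(\widehat{g}/g)-1|\leq C(\ell h)^{s},\qquad\Var(\widehat{g}/g)\leq\frac{C}{mh^{d}},\qquad
\PP\left(|\widehat{g}/g-1|>\tfrac12\right)\leq2e^{-cmh^{d}}.
\]
\end{lemma}

\begin{proof}
The mean of $\sum_{i}\Phi_{Q}(Z_{i})\Phi_{Q}(Z_{i})^{\top}$ has eigenvalues of order $nh^{d}$. Apply Bernstein's inequality to its entries and to the number of points in $Q$, and take a union bound over the cubes. With probability $1-O(1/n)$, each cube contains at most $Cnh^{d}$ points and each of these matrices has eigenvalues at least $cnh^{d}$.

For $z\in Q$ we then have $\widehat{g}(x,z)=\sum_{i:Z_{i}\in Q}A_{i}(z)\one(Y_{i}\geq x)$. The coefficients depend only on the covariates, reproduce polynomials, and satisfy $|A_{i}|\leq C/(nh^{d})$. The bias bound follows from \eqref{tay}. The variance of $\widehat{g}/g$ and each of its summands are at most $C/(nh^{d}g_{Q})\leq C/(mh^{d})$ in absolute value. Bernstein's inequality gives the last bound.
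\end{proof}

\begin{lemma}\label{L2}
Let $\Lambda$ be a measure of mass at most $C_{0}$. Let $|\zeta_{\pm}|\leq1/2$ and $\int\zeta_{\pm}\,d\Lambda=0$. Let $P_{\pm}$ be the equal mixture of the Poisson laws with intensities $(1+\zeta_{\pm})\Lambda$ and $(1-\zeta_{\pm})\Lambda$. Then, with norms in $L^{2}(\Lambda)$ and $C$ depending only on $C_{0}$,
\[
d_{\mathrm{H}}^{2}(P_{+},P_{-})\leq C\,\|\zeta_{+}+\zeta_{-}\|^{2}\,\|\zeta_{+}-\zeta_{-}\|^{2}.
\]
\end{lemma}

\begin{proof}
Let $|\Lambda|$ be the mass. Relative to the Poisson law with intensity $\Lambda$, the density of $P_{\pm}$ at a configuration $o_{1},\dots,o_{N}$ is
\[
\mathcal{L}_{\pm}=\frac12\sum_{\lambda=\pm1}\prod_{i=1}^{N}\{1+\lambda\zeta_{\pm}(o_{i})\}=\sum_{|A|\text{ even}}\ \prod_{i\in A}\zeta_{\pm}(o_{i}),
\]
and $\mathcal{L}_{\pm}\geq2^{-N}$. Given $N$, terms belonging to different subsets $A\subset\{1,\dots,N\}$ are orthogonal. Since $\E[2^{N}\binom{N}{i}]=e^{|\Lambda|}(2|\Lambda|)^{i}/i!$, we get
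\[
d_{\mathrm{H}}^{2}(P_{+},P_{-})\leq\E[2^{N}(\mathcal{L}_{+}-\mathcal{L}_{-})^{2}]=e^{|\Lambda|}\sum_{i=2,4,\dots}\frac{2^{i}}{i!}\,\|\zeta_{+}^{\otimes i}-\zeta_{-}^{\otimes i}\|^{2}.
\]
Telescoping in pairs of factors gives
\[
\|\zeta_{+}^{\otimes i}-\zeta_{-}^{\otimes i}\|\leq\tfrac{i}{2}\,C_{0}^{(i-2)/2}\,\|\zeta_{+}^{\otimes2}-\zeta_{-}^{\otimes2}\|.
\]
Finally, $\zeta_{+}^{\otimes2}-\zeta_{-}^{\otimes2}$ is the symmetrization of $(\zeta_{+}+\zeta_{-})\otimes(\zeta_{+}-\zeta_{-})$. Summing the series proves the lemma.
\end{proof}

\begin{lemma}\label{L3}
For each integer $J\geq1$ there is a random pair $(\xi,\varsigma)\in[1/2,2]\times\{-1,1\}$ with $\E\xi=1$, $\E\varsigma\geq(4e)^{-J}$ and $\E[\varsigma\xi^{j}]=0$ for $1\leq j\leq J$.
\end{lemma}

\begin{proof}
Let $x_{i}:=1+i/J$ and $l_{i}:=\prod_{j\neq i}x_{j}/(x_{j}-x_{i})$, for $0\leq i\leq J$. Lagrange's formula, evaluated at zero, gives $\sum_{i}l_{i}=1$ and $\sum_{i}l_{i}x_{i}^{j}=0$ for $1\leq j\leq J$. Also
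\[
\sum_{i}|l_{i}|\leq\sum_{i}\frac{(2J)^{J}}{i!\,(J-i)!}=\frac{(4J)^{J}}{J!}\leq(4e)^{J}.
\]
Give the point $(x_{i},\operatorname{sign}l_{i})$ a probability proportional to $|l_{i}|$. Then divide the first coordinate by its mean, which lies in $[1,2]$.
\end{proof}

\section*{\textbf{References}}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aban, I.B., Meerschaert, M.M., Panorska, A.K., 2006. Parameter estimation for the truncated Pareto distribution. \emph{J. Amer. Statist. Assoc.} 101, 270--277.

Aronow, P.M., Lopatto, P., 2026. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Benchaira, S., Meraghni, D., Necir, A., 2016. Tail product-limit process for truncated data with application to extreme value index estimation. \emph{Extremes} 19, 219--251.

Birg\'e, L., Massart, P., 1995. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.

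Deuber, D., Li, J., Engelke, S., Maathuis, M.H., 2024. Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. \emph{J. Amer. Statist. Assoc.} 119, 2206--2216.

Drees, H., 2001. Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.

Gardes, L., Stupfler, G., 2015. Estimating extreme quantiles under random truncation. \emph{TEST} 24, 207--227.

Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

Hou, Y., Li, Z., 2026. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_{r}$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Mancer, S., Necir, A., Benchaira, S., 2021. Semiparametric tail-index estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004.

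Newey, W.K., Robins, J.M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J.M., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., van der Vaart, A., 2017. Minimax estimation of a functional on a structured high-dimensional model. \emph{Ann. Statist.} 45, 1951--1987.

Robins, J.M., Ritov, Y., 1997. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A., 2009. Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Vakulenko-Lagun, B., Qian, J., Chiou, S.H., Wang, N., Betensky, R.A., 2022. Nonparametric estimation of the survival distribution under covariate-induced dependent truncation. \emph{Biometrics} 78, 1390--1401.

Wang, M.-C., 1989. A semiparametric model for randomly truncated data. \emph{J. Amer. Statist. Assoc.} 84, 742--748.

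Wang, Y., Ying, A., Xu, R., 2024. Doubly robust estimation under covariate-induced dependent left truncation. \emph{Biometrika} 111, 789--808.

Weissman, I., 1978. Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{J. Amer. Statist. Assoc.} 73, 812--815.

Worms, J., Worms, R., 2016. A Lynden-Bell integral estimator for extremes of randomly truncated data. \emph{Statist. Probab. Lett.} 109, 106--117.

Wu, Y., Yang, P., 2016. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 3702--3720.
\par}

\end{document}
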